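\documentclass[aps,notitlepage,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\blacksquare$\par}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{A short proof of the limitation on local optimization in variational quantum algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Zhu, Liu and Wang proved that optimizing an $m$-qubit gate in a random $n$-qubit circuit changes the cost by at most $2^{3m+2-n/2}$ times the spectral width of the observable, on average, if the circuit on either side of the gate forms a $2$-design. In this work, we give a short and self-contained proof. The cost lies in a small translation-invariant space of functions of the gate, so its maximum is controlled by its mean square. The theorem then follows from the variance of one expectation value in a random state. The argument needs no operator decomposition, partial trace or Weingarten calculus, and it treats both positions of the $2$-design at once. It also improves the factor to $2^{2m-n/2}$. A separate example shows that the new bound is optimal up to an absolute constant.
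\end{abstract}

\maketitle

Variational quantum algorithms (VQAs) tune the gates of a circuit so as to minimize an expectation value. A basic obstacle is the barren plateau: in a sufficiently random circuit, gradients are exponentially small in the number of qubits~\cite{McClean}. Zhang, Zhu, Liu and Wang~\cite{Zhang,ZhangAAAI} showed that even the exact optimization of a local gate gains exponentially little. The difficulty in their theorem is that the best gate depends on the sampled circuit. The optimized cost is therefore not a polynomial in the circuit, and the design hypothesis does not apply to it directly.

The proof in Ref.~\cite{Zhang}, which is the only one we know for gates of general size, distinguishes two cases. It decomposes the observable into tensor products when the design precedes the gate, and decomposes the state when the design follows the gate. The terms are estimated in six lemmas. These rest on a second-moment identity for partial traces, obtained by contracting the Weingarten formula in a tensor network.

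Several other works are closely related. Arrasmith \textit{et al.}~\cite{Arrasmith} proved that barren plateaus are equivalent to concentration of the cost. Miao and Barthel~\cite{Miao} found an exact form of this equivalence by studying the Haar variance of the cost over a single gate, a quantity that also appears below. Both results concern typical gates rather than the best one. For single-qubit gates, Wada \textit{et al.}~\cite{Wada} obtain the best gate from a small eigenvalue problem and relate its spectrum to barren plateaus.

In this work, we show that the theorem of Ref.~\cite{Zhang} follows from cost concentration at a \textit{fixed} gate. The link is Nikolskii's inequality from approximation theory~\cite{Nikolskii,NRT,Gorbachev}, which replaces the maximum over the gate by an average. That average commutes with the average over circuits. Both ingredients are classical, and each is proved here in a few lines. Our contribution is to combine them, and to show that the resulting bound has the optimal order. The entire proof of the theorem is in the Methods.

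\vspace{3mm}
\noindent\textbf{Results}\\
\textbf{Limitation on optimizing a local unitary.}
Consider subsystems $A$ and $B$ of dimensions $d_A$ and $d_B$, and put $d=d_Ad_B$. For qubits, $d_A=2^m$ and $d=2^n$. Given a Hermitian operator $H$ and a density matrix $\rho$, the circuit and its cost are
\begin{equation}
\begin{gathered}
\bU=V_2(U_A\otimes I_B)V_1,\\
C_{H,\rho}(\bU)=\tr(H\bU\rho\bU^\dagger).
\end{gathered}
\end{equation}
We write $w(H)=\lambda_{\max}(H)-\lambda_{\min}(H)$. An ensemble is a probability distribution on the unitary group $\mathcal U(d)$. It is a $t$-design if it gives the Haar average to every polynomial of degree at most $t$ in the matrix entries and at most $t$ in their conjugates. All Haar measures have total mass one.

\begin{definition}
Following Ref.~{\rm\cite{Zhang}}, the variation range of the cost at $V_1,V_2$ is
\begin{equation}
\Delta_{H,\rho}=\max_{U_A}C_{H,\rho}(\bU)-\min_{U_A}C_{H,\rho}(\bU),
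\end{equation}
where $U_A$ runs over $\mathcal U(d_A)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $V_1$ and $V_2$ be drawn independently from two ensembles, at least one of which is a $2$-design. Then every $H$ and $\rho$ satisfy
\begin{equation}\label{eq:main}
\E[\Delta_{H,\rho}]\le\sqrt{\E[\Delta_{H,\rho}^2]}\le\frac{d_A^2\,w(H)}{\sqrt{d+1}}.
\end{equation}
In particular, $\E[\Delta_{H,\rho}]\le w(H)/2^{n/2-2m}$ for qubits.
\end{theorem}

Three remarks are in order. First, Theorem~1 of Ref.~\cite{Zhang} bounds $\E[\Delta_{H,\rho}]$ under the same hypotheses by $4w(H)d_A^2\sqrt{d_A/d_B}$, which is $w(H)/2^{n/2-3m-2}$ for qubits. The bound (\ref{eq:main}) is smaller by a factor of more than $4d_A$, so it contains that theorem in all dimensions.

Second, (\ref{eq:main}) controls the second moment. For qubits and any $\epsilon>0$ it gives
\begin{equation}
\begin{aligned}
\Var[\Delta_{H,\rho}]&\le 2^{4m-n}w(H)^2,\\
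\Pr[\Delta_{H,\rho}\ge\epsilon]&\le 2^{4m-n}w(H)^2/\epsilon^2,
\end{aligned}
\end{equation}
the latter by Markov's inequality. The corresponding bounds in Ref.~\cite{Zhang} decay as $2^{-n/2}$.

Third, neither exponent in $2^{2m-n/2}$ can be improved. The following example is constructed in Supplementary Note~1. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
For all $m\ge1$ and $n\ge4m+3$, there are a pure state $\rho$, an observable $H$ with $w(H)=2$, and a $2$-design for $V_1$ such that, with $V_2=I$, every sample satisfies
\begin{equation}\label{eq:sharp}
\Delta_{H,\rho}=\frac{\sqrt{1-4^{-m}}}{2}\cdot\frac{d_A^2\,w(H)}{\sqrt{d+1}}.
\end{equation}
\end{proposition}

\vspace{2mm}
\noindent\textbf{Implications of the proof.}
Locality enters the proof only through the dimension $D$ of a translation-invariant function space containing the cost. In terms of $D$, the conclusion reads
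\begin{equation}\label{eq:D}
\E[\Delta^2]\le\frac{D\,w(H)^2}{d+1},
\end{equation}
and Theorem~\ref{thm:main} is the case $D\le d_A^4$. Changing the group in Lemma~\ref{lem:max} gives two extensions with the same proof.

Suppose that gates on $m_1,\dots,m_k$ qubits, placed anywhere in the circuit, are optimized jointly. Assume that the remaining segments of the circuit are independent and that one of them is a $2$-design. On the group $\prod_i\mathcal U(2^{m_i})$ we have $D\le\prod_i2^{4m_i}$, so Theorem~\ref{thm:main} holds with $m=\sum_im_i$.

Suppose instead that the tunable gate is $e^{-i\theta\Omega}$, where $\Omega$ is Hermitian, $\Omega^2=I$, and $\Omega$ may act on all qubits. On the circle group, the cost lies in the span of $1$ and $e^{\pm2i\theta}$. Hence (\ref{eq:D}) holds with $D=3$, and a design on one side of the gate suffices. Ref.~\cite{Zhang} treats such gates with designs on both sides.

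\vspace{2mm}
\noindent\textbf{Applications to representative VQAs.}
We revisit the three tasks considered in Ref.~\cite{Zhang}.

\paragraph{Eigensolver and autoencoder.}
For $m=1$, Theorem~\ref{thm:main} gives $\E[\Delta_{H,\rho}]\le4w(H)2^{-n/2}$ for every $H$. The task-specific estimates of Ref.~\cite{Zhang} have the constants $24$ for the Heisenberg chain and $8/\sqrt3$ for the autoencoder in place of $4$.

\paragraph{State learning.}
For a pure input $\ket\psi$ and a pure target $\ket\phi$, the fidelity is $|a(U_A)|^2$ with $a(U_A)=\bra\phi\bU\ket\psi$. The amplitude $a$ is linear in the $d_A^2$ entries of $U_A$. If either ensemble is a $1$-design, then $\E|a(U_A)|^2=1/d$ for each fixed $U_A$, and Lemma~\ref{lem:max} gives
\begin{equation}
\E\max_{U_A}|a(U_A)|^2\le d_A^2/d=2^{2m-n}.
\end{equation}
Mixed inputs follow by convexity. This recovers Proposition~2 of Ref.~\cite{Zhang} for pure targets.\footnote{That proposition is stated for the Bures fidelity of two arbitrary mixed states, but some restriction is needed. Take both states to be $\proj0_A\otimes I_B/d_B$, with $V_1$ uniform in the Pauli group and $V_2=I$. The fidelity then ranges over all of $[0,1]$ for every sample. The main theorem of Ref.~\cite{Zhang} is not affected.}

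\vspace{3mm}
\noindent\textbf{Discussion}\\
The proof separates the roles of locality and randomness. Locality prevents the cost from having a narrow peak as a function of the gate. Randomness keeps the cost close to its mean at each fixed gate.

The first fact holds for every circuit. Let $\Var_{U_A}[C]$ be the variance of the cost over a Haar-random $U_A$, with $V_1,V_2$ fixed. The function space used in the Methods contains the constants, since $\sum_{a,b}|(U_A)_{ab}|^2=d_A$. We may therefore apply Lemma~\ref{lem:max} to the centered cost, which gives the upper bound in
\begin{equation}\label{eq:equiv}
4\Var_{U_A}[C]\le\Delta_{H,\rho}^2\le4d_A^4\Var_{U_A}[C].
\end{equation}
The lower bound holds for any random variable whose range has length $\Delta_{H,\rho}$. By Theorem~1 of Ref.~\cite{Miao}, $\Var_{U_A}[C]$ is half the variance of the Riemannian gradient on $\mathcal U(d_A)$, in the normalization used there. For gates of fixed size, the variation range, the standard deviation of the cost and the root-mean-square gradient are thus equal up to constant factors. In particular, (\ref{eq:equiv}) turns any bound on the single-gate variance into a bound on exact gate optimization, whether or not the circuit forms a design.

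\vspace{3mm}
\noindent\textbf{Methods}\\
We prove two standard lemmas and then deduce Theorem~\ref{thm:main}. The first is the $L^2$--$L^\infty$ Nikolskii inequality, with its usual reproducing-kernel proof (see Ref.~\cite{NRT} and Sec.~4.7 of Ref.~\cite{Gorbachev}). The second is the variance of an observable in a random state (see, e.g., Ref.~\cite{Mele}).

\begin{lemma}\label{lem:max}
Let $\mathcal F$ be a $D$-dimensional vector space of continuous complex functions on a compact group with Haar measure $dU$. Suppose that $\mathcal F$ is closed under all translations $f(U)\mapsto f(WU)$. Then every $f\in\mathcal F$ satisfies
\begin{equation}
\max_U|f(U)|^2\le D\int|f(U)|^2\,dU.
\end{equation}
\end{lemma}
\begin{proof}
Choose a basis $e_1,\dots,e_D$ of $\mathcal F$ that is orthonormal in $L^2(dU)$. By the Cauchy--Schwarz inequality and its equality case,
\begin{equation}
K(U):=\max_{f\in\mathcal F,\ \int|f|^2=1}|f(U)|^2=\sum_{i=1}^D|e_i(U)|^2.
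\end{equation}
Translations permute the functions over which the maximum is taken, so $K$ is constant. Integrating the sum shows that the constant is $D$.
\end{proof}

\begin{lemma}\label{lem:state}
If $H$ is Hermitian and traceless and $\ket\psi$ is a uniformly random unit vector in $\mathbb C^d$, then
\begin{equation}
\E\big[\bra\psi H\ket\psi^2\big]=\frac{\tr(H^2)}{d(d+1)}\le\frac{w(H)^2}{4(d+1)}.
\end{equation}
\end{lemma}
\begin{proof}
Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. A standard complex Gaussian vector has the form $z=r\ket\psi$, with $r=\|z\|$ independent of $\ket\psi$. The $|z_i|^2$ are independent, with mean $1$ and variance $1$. Hence $\E[r^4]=d^2+d$ and, since $\sum_i\lambda_i=0$,
\begin{equation}
\E[r^4]\,\E\big[\bra\psi H\ket\psi^2\big]=\E\Big[\Big(\sum_i\lambda_i|z_i|^2\Big)^2\Big]=\sum_i\lambda_i^2.
\end{equation}
This is the equality. If $c$ is the midpoint of the spectrum, then $\sum_i\lambda_i^2\le\sum_i(\lambda_i-c)^2\le d\,w(H)^2/4$, which is the inequality.
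\end{proof}

\vspace{3mm}
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Shifting $H$ by a multiple of $I$ changes neither $\Delta_{H,\rho}$ nor $w(H)$, so let $\tr H=0$. For every sample of $V_1,V_2$, the function $f(U_A)=C_{H,\rho}(\bU)$ is a linear combination of the $d_A^4$ functions $(U_A)_{ab}(U_A)_{a'b'}^*$. Their span is closed under translations, because the entries of $WU_A$ are linear in those of $U_A$. By Lemma~\ref{lem:max},
\begin{equation}\label{eq:one}
\Delta_{H,\rho}^2\le4\max_{U_A}f(U_A)^2\le4d_A^4\int f(U_A)^2\,dU_A.
\end{equation}

Now fix $U_A$, and let $V_j$ be a factor drawn from a $2$-design. It is independent of the other factor, and $f(U_A)^2$ has degree two in its entries and two in their conjugates. To compute $\E[f(U_A)^2]$ we may therefore take $V_j$ to be Haar random, and then $\bU$ is Haar random too. Write $\rho=\sum_kp_k\proj k$ in an eigenbasis. Convexity of the square and Lemma~\ref{lem:state} give
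\begin{equation}\label{eq:two}
\begin{aligned}
\E[f(U_A)^2]&\le\sum_kp_k\,\E\big[\bra k\bU^\dagger H\bU\ket k^2\big]\\
&\le\frac{w(H)^2}{4(d+1)}.
\end{aligned}
\end{equation}

Take the expectation of (\ref{eq:one}), exchange it with the integral, and insert (\ref{eq:two}). The result is $\E[\Delta_{H,\rho}^2]\le d_A^4w(H)^2/(d+1)$. The first inequality in (\ref{eq:main}) is Cauchy--Schwarz. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{McClean}
J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven, ``Barren plateaus in quantum neural network training landscapes,'' Nat. Commun. \textbf{9}, 4812 (2018).

\bibitem{Zhang}
H.-K. Zhang, C.~Zhu, G.~Liu, and X.~Wang, ``Fundamental limitations on optimization in variational quantum algorithms,'' arXiv:2205.05056 (2022).

\bibitem{ZhangAAAI}
H.-K. Zhang, C.~Zhu, G.~Liu, and X.~Wang, ``Exponential hardness of optimization from the locality in quantum neural networks,'' Proc. AAAI Conf. Artif. Intell. \textbf{38}(15) (2024), doi:10.1609/aaai.v38i15.29614.

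\bibitem{Arrasmith}
A.~Arrasmith, Z.~Holmes, M.~Cerezo, and P.~J. Coles, ``Equivalence of quantum barren plateaus to cost concentration and narrow gorges,'' Quantum Sci. Technol. \textbf{7}, 045015 (2022), arXiv:2104.05868.

\bibitem{Miao}
Q.~Miao and T.~Barthel, ``Equivalence of cost concentration and gradient vanishing for quantum circuits: An elementary proof in the Riemannian formulation,'' arXiv:2402.07883 (2024).

\bibitem{Wada}
K.~Wada, R.~Raymond, Y.~Sato, and H.~C. Watanabe, ``Sequential optimal selection of a single-qubit gate and its relation to barren plateau in parameterized quantum circuits,'' arXiv:2209.08535 (2022).

\bibitem{Nikolskii}
S.~M. Nikolskii, ``Inequalities for entire functions of finite degree and their application in the theory of differentiable functions of several variables,'' Trudy Mat. Inst. Steklov. \textbf{38}, 244 (1951).

\bibitem{NRT}
E.~Nursultanov, M.~Ruzhansky, and S.~Tikhonov, ``Nikolskii inequality and Besov, Triebel--Lizorkin, Wiener and Beurling spaces on compact homogeneous manifolds,'' arXiv:1403.3430 (2014).

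\bibitem{Gorbachev}
D.~V. Gorbachev, ``Sharp Bernstein--Nikolskii inequalities for polynomials and entire functions of exponential type,'' arXiv:2609.32072 (2026).

\bibitem{Mele}
A.~A. Mele, ``Introduction to Haar measure tools in quantum information: A beginner's tutorial,'' Quantum \textbf{8}, 1340 (2024).

\bibitem{Bannai}
E.~Bannai, Y.~Nakata, T.~Okuda, and D.~Zhao, ``Explicit construction of exact unitary designs,'' arXiv:2009.11170 (2020).

\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\textbf{Supplementary Information}}
\end{center}

\subsection*{Supplementary Note 1: Proof of Proposition~\ref{prop:sharp}}

This note concerns only the optimality of Theorem~\ref{thm:main}. We construct a random state of $2m$ qubits with a large variation range, purify it, and complete the purification to a unitary $2$-design. The last step is in the spirit of Ref.~\cite{Bannai}, where designs on a group are built from designs on a subgroup.

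We use the standard twirling formulas~\cite{Mele}. For a Haar-random unitary $T$ in dimension at least two,
\begin{equation}\label{eq:twirl}
\E[TZT^\dagger]=\frac{\tr Z}{\tr I}\,I,\qquad
\E[T^{\otimes2}ZT^{\dagger\otimes2}]=\sum_\pm\frac{\tr(\Pi_\pm Z)}{\tr\Pi_\pm}\,\Pi_\pm,
\end{equation}
where $\Pi_\pm$ project onto the symmetric and antisymmetric subspaces of two copies.

Put $q=2^m$ and $N=q^2$, so that $d\ge8N^2$. Split $B$ into a register $A'$ of $m$ qubits and a register $E$ of dimension $d/N\ge N$. The swap of $A$ and $A'$ is $S=q^{-1}\sum_PP\otimes P$, where $P$ runs over the $m$-qubit Pauli strings. We take $H=S\otimes I_E$ and $\rho=\proj0$, so $w(H)=2$.

\vspace{2mm}
\noindent\textbf{Step 1: the state on $AA'$.}
Let $W$ be Haar random in $\mathcal U(q)$. Let $Q$ and $Q'$ be uniform in $\{\pm P:P\ne I\}$, with $W,Q,Q'$ independent. Define
\begin{equation}
X=\frac1q\Big(\sum_{P\ne I}WPW^\dagger\otimes P+Q\otimes I+I\otimes Q'\Big),\qquad
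\eta=\sqrt{\frac{N(N-1)}{d+1}},\qquad
\tau=\frac{I+\eta X}{N}.
\end{equation}
We have $\tr X=0$, $\|X\|_\infty\le\|S-I/q\|_\infty+2/q\le5/2$ and $\eta<1/\sqrt8$. Hence $\tau$ is a density matrix. The identities $\tr[S(\alpha\otimes\beta)]=\tr(\alpha\beta)$ and $\sum_P\tr(ZPZ^\dagger P)=q|\tr Z|^2$ give
\begin{equation}\label{eq:cost}
\tr\big[S(U_A\otimes I)\tau(U_A^\dagger\otimes I)\big]=\frac1q+\frac\eta N\big(|\tr(U_AW)|^2-1\big).
\end{equation}
As $U_A$ varies, $|\tr(U_AW)|^2$ ranges over $[0,N]$. The variation range of (\ref{eq:cost}) is therefore $\eta$, which is the right-hand side of (\ref{eq:sharp}). It remains to find a $2$-design such that $V_1\ket0$ has reduced state $\tau$ on $AA'$.

\vspace{2mm}
\noindent\textbf{Step 2: its first two moments.}
Conjugation by $W$ acts irreducibly on the traceless matrices, a space of dimension $N-1$. By Schur orthogonality, its real matrix entries $\tr(P'WPW^\dagger)/q$, with $P,P'\ne I$, are centered and uncorrelated, with variance $1/(N-1)$. The same is true of the non-identity Pauli coefficients of $Q$ and of $Q'$. Thus, as $R$ runs over the non-identity Pauli strings on $AA'$, the variables $\tr(R\tau)$ are centered and uncorrelated, with variance
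\begin{equation}
\frac{\eta^2}{N(N-1)}=\frac1{d+1}.
\end{equation}
Let $\tau_0$ be the reduced state on $AA'$ of a uniformly random unit vector in $\mathbb C^d$. The variables $\tr(R\tau_0)$ are also centered. By Lemma~\ref{lem:state} and polarization, they are uncorrelated with variance $1/(d+1)$. Expanding in Pauli strings, we obtain $\E[\tau^{\otimes2}]=\E[\tau_0^{\otimes2}]$.

\vspace{2mm}
\noindent\textbf{Step 3: purification.}
Let $\ket\phi$ be a purification of $\tau$ on $AA'E$. Put $\ket\psi=(I\otimes T)\ket\phi$, where $T$ is an independent Haar-random unitary on $E$. Since $\ket\phi^{\otimes2}$ is symmetric, $\Pi_\pm^E\ket\phi^{\otimes2}=\Pi_\pm^{AA'}\ket\phi^{\otimes2}$. Applying (\ref{eq:twirl}) to $E$ therefore gives
\begin{equation}
\E\big[\proj\psi^{\otimes2}\big]=\sum_\pm\Big(\Pi_\pm^{AA'}\,\E[\tau^{\otimes2}]\Big)\otimes\frac{\Pi_\pm^E}{\tr\Pi_\pm^E}.
\end{equation}
A uniformly random unit vector obeys the same formula with $\tau_0$ in place of $\tau$, because its distribution is unchanged by $I\otimes T$. By Step~2, every polynomial of degree at most two in the entries of $\proj\psi$ has the same mean as for a uniformly random vector.

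\vspace{2mm}
\noindent\textbf{Step 4: completion to a unitary.}
Given $\ket\psi$, let $Y$ be a uniformly random isometry from $\ket0^\perp$ onto $\ket\psi^\perp$, extended by $Y\ket0=0$. Set $V_1=\ket\psi\bra0+Y$. This is a unitary with $V_1\ket0=\ket\psi$. Its distribution is invariant under global phases, so monomials with unequal degrees in $V_1$ and $V_1^*$ have mean zero, as they do under the Haar measure.

Consider a monomial of degree $t\le2$ in each of $V_1$ and $V_1^*$. Expand it and average over $Y$ with $\ket\psi$ fixed. By the phase invariance of $Y$, a term survives only if it contains the same number $j$ of entries of $Y$ and of $Y^*$. Its other factors then form $t-j$ entries of $\proj\psi$. Applying (\ref{eq:twirl}) on $\ket0^\perp$ gives
\begin{equation}
\E_Y[YZY^\dagger]=a_Z\,(I-\proj\psi),\qquad
\E_Y[Y^{\otimes2}ZY^{\dagger\otimes2}]=(I-\proj\psi)^{\otimes2}(b_Z\Pi_++c_Z\Pi_-),
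\end{equation}
with scalars $a_Z,b_Z,c_Z$ that do not depend on $\ket\psi$. The conditional mean of the monomial is thus a fixed polynomial of degree at most $t$ in the entries of $\proj\psi$. By Step~3, its mean is unchanged if $\ket\psi$ is replaced by a uniformly random vector. After that replacement the distribution of $V_1$ is left invariant, so it is the Haar measure. Hence our ensemble is a $2$-design, and Step~1 gives (\ref{eq:sharp}). \hfill$\blacksquare$

\end{document}
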